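\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,mdframed,hyperref}

\newmdtheoremenv{boxedtheorem}{Theorem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\nv}{n_{\mathrm{val}}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\Orc}{\mathcal{O}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Exact Cost of Validation-Based Data Acquisition\\ for Every Training Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A common way to buy training data is to look for the affordable subset whose trained model has the smallest validation loss.
For linear regression, Lu et al.\ (2024) gave a lower bound of order $\sigma^2d/\nv$ on the error of this rule once the number $n$ of seller datapoints is sufficiently large.
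We obtain the exact bound and quantify the role of $n$.
As $n\to\infty$, every training algorithm has worst-case excess error at least that of least squares on the validation set alone. The same holds for the regret of every nondegenerate algorithm.
In finite markets, the sizes at which an algorithm beats this error by a fixed factor occupy a set of length $O(\sqrt{d/\nv})$ on the $\log\log n$ scale, and this length is tight.
For least squares with Gaussian covariates and a budget of at least $4d$, the bound holds up to a factor $1-O((d/n)^{1/3})$, however large the validation set is.
The main idea is that a slightly larger market contains a submarket that looks as if it came from another parameter.
\end{abstract}

\section{Introduction}\label{sec:intro}
A buyer in a data market can afford only part of what is for sale and has to decide which part.
Many data valuation methods, starting with Data Shapley~\cite{shapley}, judge a purchase by the loss of the resulting model on a small labeled validation set.
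The ideal version of this approach trains on every affordable subset and buys the one with the best validation loss.

Lu et al.~\cite{daved} argued that this ideal is itself a poor target.
Their Theorem~1 states that, in $d$-dimensional linear regression with noise variance $\sigma^2$ and $\nv$ validation points, it loses at least $c\,\sigma^2d/\nv$ against the best purchase in the worst case.
This is the order of the error of a buyer who purchases nothing and fits the validation set. The result leaves three questions open:
\begin{itemize}
\item The constant $c$ is unspecified. Could a well-chosen training algorithm make the purchase ten times better than fitting the validation set?
\item The market must be sufficiently large, and no size is given. Does the bound apply to realistic markets?
\item The bound is for a worst-case distribution. Does a given buyer actually suffer it?
\end{itemize}
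Let $V$ be the excess error of least squares on the validation set. We answer these questions as follows.
\begin{enumerate}
\item We replace $c\,\sigma^2d/\nv$ by the optimal value $V$, for any prices and budget. We also bound the total advantage over $V$ that a training algorithm can collect across all finite market sizes (Theorem~\ref{thm:main}).
\item We show that this finite-market bound is tight up to a constant factor (Theorem~\ref{thm:tight}).
\item We show that for an accurate training algorithm the purchased model nearly equals the validation fit. This holds for every parameter and every market above an explicit size (Theorem~\ref{thm:point}).
\item For least squares with Gaussian covariates, we show that a market of $O(d/\epsilon^3)$ datapoints already forces regret $(1-\epsilon)V$ (Theorem~\ref{thm:ols}).
\end{enumerate}

\section{Selection versus Estimation}\label{sec:versus}
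An estimator that sees only the validation set has minimax error exactly $V$; see Mourtada~\cite{mourtada}.
The purchased model is not such an estimator.
It is trained on seller labels, and these determine the parameter almost exactly when $n\gg\nv$.
There is then no shortage of information. A lower bound has to show that the selection rule wastes this information, whatever the training algorithm does with it.

\emph{Illustrative example:} Take $d=1$ and $x=1$. Let the algorithm return the mean label when given exactly $k\gg\nv$ datapoints, and a useless value otherwise.
If $n=k$, there is one sensible purchase, with error $\sigma^2/k$.
Now enlarge the market by a fraction of about $\nv^{-1/2}$.
By choosing which labels to leave out, the platform can move the mean by about $\sigma\nv^{-1/2}$. This is enough to reach the validation mean, so the error rises to about $\sigma^2/\nv$.
The algorithm does well only in a short window of market sizes. We prove that no algorithm escapes this pattern.

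Apart from~\cite{daved}, the closest lower bound is due to Inane et al.~\cite{inane}.
For each $n$ they construct multiclass problems on which every learner and selector keeping a fixed fraction below $1/3$ of the data has excess risk $\Omega(n/(n+\nv))$.
Their problems grow in complexity with $n$, and the bound does not cover regression in a fixed dimension.
Hanneke et al.~\cite{hanneke} and Borodow~\cite{borodow} study how well a selected subset can fit a given finite dataset, with no validation noise.
Wang et al.~\cite{wang} show that Data Shapley can be no better than random selection for general utility functions.
Azar et al.~\cite{azar} bound how far removing samples can move least squares.

\section{Setup and Limitations of Prior Bounds}\label{sec:setup}
\textbf{The Market.}
Seller records $z_j=(x_j,c_j,y_j)$, $j\ge1$, are i.i.d.
The covariate and price $(x,c)\in\R^d\times[0,\infty)$ have a fixed law, and $y=\ip{\theta}{x}+\varepsilon$ with independent $\varepsilon\sim N(0,\sigma^2)$.
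A finite set $S$ is \emph{affordable} if $\sum_{j\in S}c_j\le B$, where $B\in[0,\infty]$.

A \emph{training algorithm} is any measurable map that takes the records $(z_j)_{j\in S}$, listed in order, and a random seed, and returns a model $\theta_S\in\R^d$.
The seeds of different runs are i.i.d.\ and independent of the data.
The default model $\theta_\emptyset$ is assumed bounded, which is automatic for deterministic algorithms.
A market of size $n$ offers the models
\[
\Theta_n=\{\theta_S: S\subseteq[n]\text{ affordable}\}.
\]
The test covariates have a positive definite second moment, and we choose coordinates in which it is $I$.
The test loss of a model $t$ is then $\sigma^2+\|t-\theta\|^2$.
Seller, validation and test covariates may have different distributions.
For finite-market bounds we assume that the seller covariates are sub-Gaussian:
\begin{equation}\label{eq:sg}
\E\exp\big(\ip{x}{u}^2/4K^2\big)\le\sqrt2\qquad\text{for all unit vectors }u.
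\end{equation}
This holds with $K=1$ for $N(0,I)$, and with $K=R$ for any law on the ball of radius $R$, the case treated in~\cite{daved}.

\textbf{Selection by Validation.}
The validation set $(X,Y)$ has $\nv$ rows, follows the same linear model, and is independent of the market.
As in~\cite{daved}, we condition on $X$.
We assume that $H=X^\top X/\nv$ is invertible, with condition number $\kappa$, and write $\|u\|_H^2=u^\top Hu$.
The least-squares fit to the validation set is
\[
v=\theta+g,\qquad g\sim N(0,\Gamma),\qquad \Gamma=\sigma^2(X^\top X)^{-1},\qquad V:=\E\|g\|^2=\tr\Gamma .
\]
The validation loss of $t$ is $\nv\|t-v\|_H^2$ plus a term free of $t$. The platform therefore returns $\hat\theta_n\in\arg\min_{t\in\Theta_n}\|t-v\|_H$, with ties broken in a fixed order. In particular,
\begin{equation}\label{eq:near}
\|\hat\theta_n-v\|\le\sqrt\kappa\,\dist(v,\Theta_n).
\end{equation}
Define the \emph{excess error}, the \emph{oracle error} and the \emph{regret} by
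\[
\Ex_n(\theta)=\E_\theta\|\hat\theta_n-\theta\|^2,\qquad
\Orc_n(\theta)=\E_\theta\dist(\theta,\Theta_n)^2,\qquad
\Reg_n(\theta)=\Ex_n(\theta)-\Orc_n(\theta).
\]
We write $\Ex_n,\Orc_n,\Reg_n$ for their suprema over $\theta\in\R^d$.
The oracle of~\cite{daved} also sees the realized test covariates. For a deterministic algorithm, the mean of the gap studied there thus lies between $\Reg_n(\theta)$ and $\Ex_n(\theta)$, and our regret bounds apply to it.

\textbf{What the Earlier Argument Leaves Out.}
The proof in~\cite{daved} works on the event $\frac12I\preceq H\preceq2I$, where $V\asymp\sigma^2d/\nv$.
It applies Fano's inequality to the validation labels with the set of reachable models treated as fixed, although $\Theta_n$ depends on $\theta$ through the seller labels.
It also takes the oracle error to be zero.
A regret bound does need some condition, because an algorithm with constant output has no regret.
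We measure degeneracy by
\[
a:=\limsup_{\|\theta\|\to\infty}\frac{\sqrt{\Orc_\infty(\theta)}}{\|\theta\|}\in[0,1],\qquad \Orc_\infty(\theta):=\lim_{n\to\infty}\Orc_n(\theta),
\]
and call the algorithm \emph{nondegenerate} if $a=0$.
This holds whenever $\Orc_n<\infty$ for some $n$.
It also holds for least squares and ridge regression with unit prices, $B\ge d$ and seller covariates spanning $\R^d$, since their output on $d$ linearly independent covariates has full support.

\section{Our Results and Methods}\label{sec:results}

\textbf{Step 1: Trading the parameter for market size.}
Adding sellers can only lower the best validation loss.
We show that the sensitivity of this loss to the parameter behind the seller labels is controlled by its rate of decrease in $n$.
An algorithm can beat $V$ only at sizes where the sensitivity is large.
Since the loss is bounded below, there are few such sizes.

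\begin{boxedtheorem}[Informal version of Theorem~\ref{thm:formal}]\label{thm:main}
For every training algorithm, all prices and every budget,
\[
\liminf_{n\to\infty}\Ex_n\ge V,\qquad \liminf_{n\to\infty}\Reg_n\ge(1-a)V .
\]
If $K=O(1)$ and $\frac12I\preceq H\preceq2I$, then moreover
\begin{equation}\label{eq:area}
\sum_{n\ge1}\frac{1}{n\log(en)}\Big(1-\frac{\Ex_n}{V}\Big)_+\lesssim\sqrt{\frac d{\nv}} .
\end{equation}
The regret satisfies the same inequality, summed over $n>n_0$, whenever $\Orc_{n_0}=O(V)$.
\end{boxedtheorem}

The weights in \eqref{eq:area} measure length on the $\log\log n$ scale.
For example, if $\sqrt{d/\nv}\le\epsilon<1$, then \emph{every} interval $[N,N^{1+C\sqrt{d/\nv}/\epsilon}]$ with integer $N\ge3$ contains a size with $\Ex_n\ge(1-\epsilon)V$. Here $C$ does not depend on the algorithm.
The limit bounds need no control of $H$ beyond invertibility.
If the validation covariates are drawn from the test law, then $\E V\ge\sigma^2d/(\nv-d+1)$~\cite{mourtada}, which is far larger than $\sigma^2d/\nv$ when $\nv$ is close to $d$.

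The comparison of two derivatives is modeled on Russo's formula and the Aizenman--Grimmett argument in percolation~\cite{russo,ag}. We combine it with the classical device of increasingly flat priors~\cite{lc}.

\textbf{Step 2: The exceptional sizes exist.}
One might hope to prove $\Ex_n\gtrsim V$ for all algorithms and all $n$ beyond a common threshold. This is false.

\begin{boxedtheorem}\label{thm:tight}
Let $x\sim N(0,I)$, let all prices be $1$, and fix $\gamma\in(0,\frac14]$ and an integer budget $B$.
Suppose that either $B>2\cdot3^d$ and $\lambda=2$, or $B>2d$ and $\lambda=\sqrt d$.
For every sufficiently large $N$ there is a training algorithm with
\[
\Ex_n\le(17\lambda\gamma\sigma)^2\qquad\text{for all }N\le n\le N^{1+\gamma}.
\]
\end{boxedtheorem}

Suppose $V\le2\sigma^2$, and take $\lambda=2$ and $\gamma=\sqrt V/(68\sigma)$.
Then $\Ex_n$, and hence also $\Reg_n$ and $\Orc_n$, is at most $V/4$ throughout the window.
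For large $N$ the window contributes at least $\frac34\log(1+\gamma)-o(1)\ge\sqrt V/(136\sigma)$ to the sum in \eqref{eq:area} and to its regret version.
So both the $\log\log n$ scale and the order $\sqrt{d/\nv}$ are optimal.

\textbf{Step 3: From the worst case to every case.}
If an algorithm can be accurate at one market size, then at all somewhat larger sizes selection simply reproduces the validation fit.

\begin{boxedtheorem}\label{thm:point}
Assume \eqref{eq:sg}. Let $n_0\ge1$, $r\ge0$ and $\delta\in(0,\frac14)$ satisfy
$\PP_\theta(\dist(\theta,\Theta_{n_0})\le r)\ge1-\delta$ for all $\theta$.
Fix any $\theta$, condition on the validation set, and put $b=K\|g\|/\sigma$. If
\[
n\ge4\big(n_0+4\log(1/\delta)\big)\,(2n_0/\delta)^{2b+2b^2},
\]
then with probability at least $1-4\delta$,
\[
\|\hat\theta_n-v\|\le\sqrt\kappa\,r
\quad\text{and}\quad
\|\hat\theta_n-\theta\|^2-\dist(\theta,\Theta_n)^2\ge\big(\|g\|-\sqrt\kappa\,r\big)_+^2-r^2 .
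\]
\end{boxedtheorem}

The hypothesis holds, for instance, if a random purchase of $n_0$ datapoints is affordable and has squared error at most $r^2$ with probability $1-\delta$.
When $\kappa r^2\ll V$, optimizing the purchase is then much worse than not optimizing it.
The proof uses rejection sampling to find a submarket whose labels appear to come from $v$.
That deletions can disguise one distribution as another is familiar from realisable contamination models for missing data~\cite{ma}.
The use of extreme observations to resist deletions, on which Theorem~\ref{thm:tight} rests, also appears there.

\textbf{Step 4: Least squares.}
For the training algorithm used in~\cite{daved}, the value $V$ is attained, and the required market size does not depend on $\nv$.

\begin{boxedtheorem}\label{thm:ols}
Let $x\sim N(0,I)$, let all prices be $1$, let $B\ge4d$, and train by minimum-norm least squares. Then $\Ex_n\to V$ and $\Reg_n\to V$.
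If $\frac12I\preceq H\preceq2I$, then for a numerical constant $C$ and all $n\ge8d$,
\[
\Reg_n\ge\big(1-C(d/n)^{1/3}\big)V .
\]
If in addition $n\ge\sqrt{d\,\nv}$, then $|\Reg_n(\theta)-V|\le CV\sqrt{d\,\nv}/n$ for every $\theta$.
\end{boxedtheorem}

\section{Discussion}\label{sec:discussion}
The comparison in~\cite{daved} between validation-based acquisition and fitting the validation set turns out to hold with constant one.
In a large market, no choice of regularization, robust fitting or randomization makes the purchase worth anything in the worst case.
An algorithm can be tuned to a narrow range of market sizes, but it loses the benefit when more sellers join.
A remedy must therefore change the selection rule, as the experimental design method of~\cite{daved} does, or restrict the subsets that may be compared.

\textbf{Limitations.}
Like the bound in~\cite{daved}, our results concern exact minimization of the validation loss. They do not cover heuristics that rank datapoints by individual scores.
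We assume Gaussian noise and $\nv\ge d$.
The finite-market regret bound carries a factor $1+\Orc_{n_0}/V$, and we do not know if this dependence is optimal.
Finally, the matching example for \eqref{eq:area} uses a budget exponential in $d$. With budget $2d+1$ it matches only up to a factor $O(\sqrt d)$.

\appendix

\section{Proof of Theorem~\ref{thm:main}}
Write $\pi_n=1/(n\log(en))$.

\begin{theorem}\label{thm:formal}
In the setting of Section~\ref{sec:setup}, every training algorithm satisfies the following.
\begin{enumerate}
\item $\liminf_n\Ex_n\ge V$ and $\liminf_n\Reg_n\ge(1-a)V$.
\item Under \eqref{eq:sg}, for every $n_0\ge1$ with $\Orc_{n_0}<\infty$,
\[
\sum_{n>n_0}\pi_n\Big(1-\frac{\Reg_n}V\Big)_+\le30K\kappa\,\frac{\sqrt V}{\sigma}\Big(1+\frac{\Orc_{n_0}}V\Big).
\]
\item Under \eqref{eq:sg},
\[
\sum_{n\ge1}\pi_n\Big(1-\frac{\Ex_n}V\Big)_+\le62K\kappa\,\frac{\sqrt V}{\sigma}.
\]
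\end{enumerate}
\end{theorem}

The proof uses the three lemmas of Section~\ref{sec:lemmas}. For $M\succ0$ and a deterministic target $p\in\R^d$, define
\[
\Phi_n^M(\theta,p)=\E_\theta\min_{t\in\Theta_n}\|t-p\|_M^2 .
\]
Here $\theta$ enters only through the law of the seller labels.

\begin{proof}
\textbf{Part 1.}
We first identify the limit of $\Theta_n$.
Call an open ball with rational center and radius \emph{reachable} if, for some $k\ge1$, with positive probability $[k]$ is affordable and $\theta_{[k]}$ lies in the ball.
The laws of $k$ records under different parameters are mutually absolutely continuous, so reachability does not depend on $\theta$.

Consider the set $\{\theta_S:S\ne\emptyset\text{ affordable}\}$ in the infinite market.
Almost surely it meets every reachable ball, because disjoint blocks of $k$ records are independent trials.
Almost surely it meets no other rational ball, because there are countably many finite $S$.
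Its closure is therefore almost surely a deterministic closed set $F$ that does not depend on $\theta$.
The closure of $\bigcup_n\Theta_n$ is $\Theta_\infty=F\cup\{\theta_\emptyset\}$.

If $t$ is an $H$-nearest point of $\Theta_\infty$ to $p$, then $2Ht$ is a subgradient at $p$ of the finite convex function $p\mapsto\sup_{t'\in\Theta_\infty}(2p^\top Ht'-\|t'\|_H^2)$.
The nearest point is thus unique for Lebesgue-almost every $p$.
Since $v$ has a density and is independent of $\Theta_\infty$, it almost surely has a unique nearest point $\hat\theta_\infty$.
The sequence $\hat\theta_n$ is bounded and each of its limit points is a nearest point, so $\hat\theta_n\to\hat\theta_\infty$.

Now draw $\theta\sim N(0,\tau^2\Gamma)$.
By \eqref{eq:near}, $\|\hat\theta_n-v\|\le\sqrt\kappa\|\theta_\emptyset-v\|$.
By dominated convergence, the prior means of $\Ex_n(\theta)$ and $\Orc_n(\theta)$ converge to
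\[
e_\tau=\E\|\hat\theta_\infty-\theta\|^2\qquad\text{and}\qquad o_\tau=\E\dist(\theta,\Theta_\infty)^2=\E\,\Orc_\infty(\theta).
\]
Apply Lemma~\ref{lem:bayes} conditionally on $\theta_\emptyset$, with $P=\tau^2\Gamma$. In this case
\[
\tr Q=\frac{\tau^2V}{1+\tau^2},\qquad W=\Big(\tau-\frac{\tau^2}{\sqrt{1+\tau^2}}\Big)\sqrt V\le\frac{\sqrt V}{2\tau}.
\]
Averaging over $\theta_\emptyset$ with Jensen's inequality gives
\[
\liminf_n\Ex_n\ge e_\tau\ge\frac{\tau^2V}{1+\tau^2},\qquad
\liminf_n\Reg_n\ge e_\tau-o_\tau\ge\frac{\tau^2V}{1+\tau^2}-\frac{\sqrt{Vo_\tau}}{\tau}.
\]
The function $\Orc_\infty$ is locally bounded. Hence for each $a'>a$ there is $C'$ with $\Orc_\infty(\theta)\le a'^2\|\theta\|^2+C'$ for all $\theta$, and so $o_\tau\le a'^2\tau^2V+C'$.
Let $\tau\to\infty$ and then $a'\downarrow a$.

\medskip
\textbf{Part 2.}
Put $\rho=\Orc_{n_0}$. Since $\Theta_n$ increases with $n$, Minkowski's inequality gives
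\begin{equation}\label{eq:env}
0\le\Phi_n^M(\theta,p)\le\|M\|\,\big(\sqrt\rho+\|p-\theta\|\big)^2\qquad\text{for } n\ge n_0 .
\end{equation}
Let $h=H^{-1}g$ and $\eta>0$. Using $\hat\theta_n$ as a candidate for the target $v-\eta h$, we get
\[
\min_{t\in\Theta_n}\|t-v+\eta h\|_H^2\le\min_{t\in\Theta_n}\|t-v\|_H^2+2\eta\ip{\hat\theta_n-v}{g}+\eta^2\|h\|_H^2 .
\]
This bounds from below the middle term of the expansion
\[
\|\hat\theta_n-\theta\|^2=\|g\|^2+2\ip{\hat\theta_n-v}{g}+\|\hat\theta_n-v\|^2 .
\]
The last term is at least $\dist(v,\Theta_n)^2$. As $g$ is independent of the market,
\begin{align}\label{eq:decomp}
\Reg_n(\theta)\ge V-\eta\,\E\|h\|_H^2
&+\frac1\eta\,\E_g\big[\Phi_n^H(\theta,\theta+g-\eta h)-\Phi_n^H(\theta,\theta+g)\big]\notag\\
&+\E_g\big[\Phi_n^I(\theta,\theta+g)-\Phi_n^I(\theta,\theta)\big].
\end{align}

Both differences in \eqref{eq:decomp} move the target. We convert them into differences that move the parameter.
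Let $\operatorname{Av}$ denote the average over $\theta\in[-T,T]^d$.
If $0\le f\le f_{\max}$, then replacing $f(\theta)$ by $f(\theta+u)$ changes $\operatorname{Av}f$ by at most $f_{\max}\|u\|_1/(2T)$.
Average \eqref{eq:decomp}. For each fixed $g$, substitute $\theta+\eta h$ for $\theta$ in $\Phi_n^H(\theta,\theta+g-\eta h)$, and substitute $\theta-g$ for $\theta$ in $\Phi_n^I(\theta,\theta+g)$.
By \eqref{eq:env} and $\E\|g\|^3<\infty$, the total change is at most $C_\eta/T$, where $C_\eta$ does not depend on $T$ or on $n\ge n_0$.
Since $\Reg_n\ge\operatorname{Av}\Reg_n(\theta)$, we obtain
\begin{equation}\label{eq:deficit}
(V-\Reg_n)_+\le\eta\,\E\|h\|_H^2+C_\eta/T+D_n,
\end{equation}
where
\[
D_n=\E_g\operatorname{Av}\Big[\tfrac1\eta\big|\Phi_n^H(\theta+\eta h,\theta+g)-\Phi_n^H(\theta,\theta+g)\big|+\big|\Phi_n^I(\theta-g,\theta)-\Phi_n^I(\theta,\theta)\big|\Big].
\]
In each difference the target is now fixed.
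Integrate Lemma~\ref{lem:trade} along the segments from $\theta$ to $\theta+\eta h$ and from $\theta$ to $\theta-g$, and bound $\Phi_{n_0}^M$ on these segments by \eqref{eq:env}. This yields
\[
\sum_{n>n_0}\pi_nD_n\le\frac{5K}\sigma\,\E\Big[\|H\|\|h\|\big(\sqrt\rho+\|g\|+\eta\|h\|\big)^2+\|g\|\big(\sqrt\rho+\|g\|\big)^2\Big].
\]
Multiply \eqref{eq:deficit} by $\pi_n$ and sum over $n_0<n\le N$.
Let $T\to\infty$, then $\eta\to0$, then $N\to\infty$.
Since $\|H\|\|h\|\le\kappa\|g\|$ and $\kappa\ge1$,
\[
\sum_{n>n_0}\pi_n(V-\Reg_n)_+\le\frac{10K\kappa}\sigma\,\E\big[\|g\|(\sqrt\rho+\|g\|)^2\big].
\]
Finally, $\E\|g\|^4=V^2+2\tr\Gamma^2\le3V^2$.
By the Cauchy--Schwarz and Minkowski inequalities, the last expectation is at most $\sqrt V(\sqrt\rho+3^{1/4}\sqrt V)^2\le3\sqrt V(\rho+V)$.
Dividing by $V$ proves Part~2.

\medskip
\textbf{Part 3.}
Let $n_0\ge1$ be the first size with $\Ex_{n_0}<V$. If there is none, the sum is zero.
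We have $\Orc_{n_0}\le\Ex_{n_0}<V$ and $\Ex_n\ge\Reg_n$. By Part~2, the terms with $n>n_0$ sum to at most $60K\kappa\sqrt V/\sigma$.

By Jensen's inequality, \eqref{eq:sg} implies $\E xx^\top\preceq2K^2I$.
Lemma~\ref{lem:small} then gives $V-\Ex_{n_0}\le2K^2n_0V^2/\sigma^2$.
The term $n=n_0$ is therefore at most $\min\{1,2K^2V/\sigma^2\}\le\sqrt2K\sqrt V/\sigma$.
\end{proof}

\subsection{Supporting Lemmas}\label{sec:lemmas}

\begin{lemma}[Parameter versus market size]\label{lem:trade}
Assume \eqref{eq:sg}. Fix $M\succ0$ and $p$, and write $\Phi_n(\theta)=\Phi_n^M(\theta,p)$.
Then $\Phi_n$ is continuously differentiable, and for all $\theta,u\in\R^d$ and $n_0\ge1$,
\[
\sum_{n>n_0}\pi_n\,|\ip{\nabla\Phi_n(\theta)}{u}|\le\frac{5K\|u\|}{\sigma}\,\Phi_{n_0}(\theta).
\]
\end{lemma}
\begin{proof}
Let $\phi=\min_{t\in\Theta_n}\|t-p\|_M^2$, which is bounded because $\theta_\emptyset\in\Theta_n$.
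Given the covariates, prices and seeds, its mean is the integral of a bounded function against the Gaussian density of the labels.
This integral is smooth in $\theta$, with gradient bounded by a constant times $\sum_j\|x_j\|$.
We may thus differentiate under the expectation:
\[
\ip{\nabla\Phi_n(\theta)}u=\sum_{j=1}^n\E_\theta[\phi\,s_j],\qquad s_j=\varepsilon_j\ip{x_j}u/\sigma^2 .
\]
Let $\phi_{-j}$ be the same minimum over the affordable subsets of $[n]\setminus\{j\}$.
It is independent of $z_j$ and has mean $\Phi_{n-1}(\theta)$. In particular $\E[\phi_{-j}s_j]=0$.
Also $0\le\phi_{-j}-\phi\le\phi_{-j}$. For any $L\ge0$, the bound $|s_j|\le L+(|s_j|-L)_+$ gives
\[
|\E[\phi\,s_j]|\le\E\big[(\phi_{-j}-\phi)|s_j|\big]\le L(\Phi_{n-1}-\Phi_n)+\Phi_{n-1}\,\E(|s_j|-L)_+ .
\]
We may assume $u\neq0$. Put $q=2K\|u\|/\sigma$. Then
\[
\frac{|s_j|}{q}\le\frac{\varepsilon_j^2}{4\sigma^2}+\frac{\ip{x_j}u^2}{4K^2\|u\|^2},
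\qquad\text{so}\qquad \E e^{|s_j|/q}\le2 .
\]
Take $L=2q\log(en)$. From $y_+\le e^{y-1}$ we get $\E(|s_j|-L)_+\le q/(en)^2$. Hence, for $n>n_0$,
\[
\pi_n|\ip{\nabla\Phi_n}u|\le2q(\Phi_{n-1}-\Phi_n)+\frac{q\,\Phi_{n_0}}{(en)^2}.
\]
The first term telescopes, and $\sum_n(en)^{-2}<\frac12$. The total is at most $\frac52q\,\Phi_{n_0}$.
\end{proof}

\begin{lemma}[Choosing from a fixed set]\label{lem:bayes}
Let $\theta\sim N(\mu,P)$ with $P\succ0$, and let $v=\theta+g$ with independent $g\sim N(0,\Gamma)$.
Let $\Theta$ be a fixed nonempty closed set and let $\hat\theta\in\Theta$ be a function of $v$. Put
\[
Q=(P^{-1}+\Gamma^{-1})^{-1},\qquad W=\|P^{1/2}-(P-Q)^{1/2}\|_F,\qquad o=\E\dist(\theta,\Theta)^2 .
\]
Then $\E\|\hat\theta-\theta\|^2\ge\tr Q+\max\{0,\ o-2W\sqrt o\}$.
\end{lemma}
\begin{proof}
The posterior covariance is $Q$, and the posterior mean $\bar\theta$ has law $N(\mu,P-Q)$. So
\[
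\E\|\hat\theta-\theta\|^2=\tr Q+\E\|\hat\theta-\bar\theta\|^2\ge\tr Q+\E\dist(\bar\theta,\Theta)^2 .
\]
For a standard Gaussian vector $Z$, the vectors $\mu+P^{1/2}Z$ and $\mu+(P-Q)^{1/2}Z$ have the laws of $\theta$ and $\bar\theta$, and their $L^2$ distance is $W$.
The distance to $\Theta$ is $1$-Lipschitz. Therefore
$\E\dist(\bar\theta,\Theta)^2\ge(\sqrt o-W)_+^2\ge\max\{0,\ o-2W\sqrt o\}$.
\end{proof}

\begin{lemma}[Small markets]\label{lem:small}
Suppose $\E\|x\|^2<\infty$ and let $\beta_n=n\,\E\|\Gamma x\|^2/\sigma^2$.
Then $\Ex_n\ge V-\beta_n$. If $\Orc_n<\infty$, then also $\Reg_n\ge V-\beta_n-2\sqrt{\beta_n\Orc_n}$.
\end{lemma}
\begin{proof}
Draw $\theta\sim N(0,\tau^2I)$ and condition on the first $n$ records and on the seeds.
Then $\Theta_n$ is fixed and $\theta$ is Gaussian with $P^{-1}=\tau^{-2}I+\sigma^{-2}\sum_{j\le n}x_jx_j^\top$, so Lemma~\ref{lem:bayes} applies.
With $J=\Gamma^{1/2}P^{-1}\Gamma^{1/2}$ we have $Q=\Gamma^{1/2}(I+J)^{-1}\Gamma^{1/2}$.
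The inequalities $(I+J)^{-1}\succeq I-J$ and $(I+J)^{-1}J(I+J)^{-1}\preceq J$ give
\[
\tr Q\ge V-\tr(\Gamma P^{-1}\Gamma),\qquad \tr(QP^{-1}Q)\le\tr(\Gamma P^{-1}\Gamma).
\]
The symmetric matrix $D=P^{1/2}-(P-Q)^{1/2}$ satisfies $P^{1/2}D+D(P-Q)^{1/2}=Q$.
Multiply on the left by $DP^{-1/2}$ and take traces.
The second term contributes the trace of a product of two positive semidefinite matrices, so
$W^2\le\tr(DP^{-1/2}Q)\le W\|P^{-1/2}Q\|_F$.
Thus $W^2\le\tr(\Gamma P^{-1}\Gamma)$.

Now average the conclusion of Lemma~\ref{lem:bayes}. Use $\E[W\sqrt o]\le\sqrt{\E W^2\cdot\Orc_n}$ and the fact that $\E\tr(\Gamma P^{-1}\Gamma)\to\beta_n$ as $\tau\to\infty$.
\end{proof}

\section{An Algorithm Tuned to the Market Size (Proof of Theorem~\ref{thm:tight})}

\textbf{Setup.}
Rescale so that $\sigma=1$. Choose a finite set $U$ of unit vectors with $\max_{u\in U}|\ip u\Delta|\ge\|\Delta\|/\lambda$ for all $\Delta$.
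For $\lambda=\sqrt d$, take the standard basis.
For $\lambda=2$, take a maximal $1$-separated subset of the sphere, which has at most $3^d$ points by comparing volumes.
With $k=2|U|$ we have $2d\le k<B$. Put
\[
T=\sqrt{(1-\gamma)\log N},\qquad R_N=N^{2B+1},\qquad \xi_j=(x_j,\varepsilon_j)\sim N(0,I_{d+1}).
\]
All asymptotics below are for $N\to\infty$, uniformly in $\theta$ and in $n\in[N,N^{1+\gamma}]$.

Say that a list of exactly $k$ records \emph{certifies} $t\in\R^d$ if, for each $(u,s)\in U\times\{\pm1\}$, one of its records satisfies
\[
\big\|(x,\ y-\ip xt)-T(u,s)\big\|<1 .
\]
The set of certified points is open.
If it is nonempty, the algorithm returns its first point in a fixed enumeration of $\mathbb Q^d$.
On every other input, the algorithm returns the minimum-norm least-squares fit plus an independent vector uniform in the ball of radius $R_N$. We call these outputs \emph{noisy}.

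\textbf{Certified points are accurate.}
We claim that for large $N$, if a list certifies $t$ and all its records satisfy
\begin{equation}\label{eq:typical}
\|\xi_j\|^2\le2(1+2\gamma)\log N,
\end{equation}
then $\|t-\theta\|\le16\lambda\gamma$.
Let $\Delta=t-\theta$ and pick $(u,s)$ with $s\ip u\Delta\ge\|\Delta\|/\lambda$.
The corresponding record has $\|x\|\ge T-1$. Since $\varepsilon=(y-\ip xt)+\ip x\Delta$, for $T\ge2\lambda$ it also has
\[
s\varepsilon\ge T-1+\Big(\frac T\lambda-1\Big)\|\Delta\|\ge(T-1)\Big(1+\frac{\|\Delta\|}{2\lambda}\Big).
\]
Hence $\|\xi\|^2\ge(T-1)^2(2+\|\Delta\|/\lambda)$.
For large $N$ we have $(T-1)^2\ge(1-2\gamma)\log N$. Then \eqref{eq:typical} gives $\|\Delta\|/\lambda\le8\gamma/(1-2\gamma)\le16\gamma$, as claimed.

\textbf{A certified point is selected.}
Let $G_1$ be the event that each of the $k$ open unit balls centered at the points $T(u,s)$ contains some $\xi_j$ with $k+1<j\le N$.
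For large $N$ these balls are disjoint, and each has probability $e^{-T^2+O(T)}=N^{-1+\gamma+o(1)}$.
So $\PP(G_1^c)\le k\exp(-N^{\gamma+o(1)})$.

On $G_1$, take one record from each ball. This list certifies $\theta$, and it satisfies \eqref{eq:typical} because $\|\xi_j\|\le\sqrt2T+1$.
Its output is thus within $16\lambda\gamma$ of $\theta$. By \eqref{eq:near},
\[
\|\hat\theta_n-v\|\le\zeta:=\sqrt\kappa\,(16\lambda\gamma+\|g\|)\qquad\text{on }G_1 .
\]
Let $G_2$ be the event that \eqref{eq:typical} holds for all $j\le n$, that no noisy output in $\Theta_n$ lies within $\log N$ of $v$, and that $\zeta<\log N$.
There are at most $(N^2+1)^B$ affordable subsets. By the chi-square tail and a union bound,
\[
\PP(G_2^c)\le N^{1+\gamma}N^{-1-2\gamma+o(1)}+(N^2+1)^B\Big(\frac{\log N}{R_N}\Big)^d+\PP(\zeta\ge\log N)=o(1).
\]
On $G_1\cap G_2$ the selected output is not noisy, so the claim gives $\|\hat\theta_n-\theta\|\le16\lambda\gamma$.

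\textbf{The remaining events are negligible.}
On $G_1\setminus G_2$ the error is at most $\zeta+\|g\|$, whose fourth moment is finite and does not depend on $N$. This event contributes $o(1)$ to $\Ex_n(\theta)$.

On $G_1^c$, apply \eqref{eq:near} with the noisy candidate $\theta_{[k+1]}$.
The pair $(\theta_{[k+1]},g)$ is independent of $G_1$.
Least squares on $k+1$ Gaussian records has mean squared error $d/(k-d)\le1$, so $\E\|\theta_{[k+1]}-\theta\|^2\le1+R_N^2$.
This event contributes $O(R_N^2)\,\PP(G_1^c)=o(1)$.

Altogether $\Ex_n\le(16\lambda\gamma)^2+o(1)$, which proves the theorem. \qed

\section{Collapse onto the Validation Fit (Proof of Theorem~\ref{thm:point})}
If $g=0$, the conclusion follows from \eqref{eq:near} and $n\ge n_0$. Assume $g\ne0$.
Let $P_\theta$ be the law of one record, let $\ell=dP_v/dP_\theta$, and put $\Lambda=(2n_0/\delta)^{2b+2b^2}$.
Under $P_v$, the variable $\tilde\varepsilon=(y-\ip vx)/\sigma$ is standard normal and independent of $\tilde x=\ip xg/(K\|g\|)$. Moreover,
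\[
\log\ell=b\,\tilde\varepsilon\tilde x+\frac{b^2\tilde x^2}2\le(2b+2b^2)\,\frac{\tilde\varepsilon^2+\tilde x^2}4 .
\]
By \eqref{eq:sg}, $\E e^{(\tilde\varepsilon^2+\tilde x^2)/4}\le2$. Markov's inequality gives $P_v(\ell>\Lambda)\le\delta/n_0$.

In the infinite market drawn from $P_\theta$, mark each record independently with probability $(\ell/\Lambda)\mathbf 1\{\ell\le\Lambda\}$.
The marked records are i.i.d.\ with law $P_v(\cdot\mid\ell\le\Lambda)$.
The joint law of the first $n_0$ of them is therefore within total variation distance $\delta$ of $P_v^{\otimes n_0}$.
The seeds are independent of the records and marks, so we can apply the hypothesis at the parameter $v$.
With probability at least $1-2\delta$, some affordable subset of these $n_0$ records yields a model within $r$ of $v$.

Each record is marked with probability $P_v(\ell\le\Lambda)/\Lambda\ge1/(2\Lambda)$.
The number of marks in $[n]$ is thus binomial with mean $\mu\ge2n_0+8\log(1/\delta)$.
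By the Chernoff bound, it is below $n_0$ with probability at most $e^{-\mu/8}\le\delta$.
Hence $\dist(v,\Theta_n)\le r$ with probability at least $1-3\delta$.

Since $n\ge n_0$, also $\dist(\theta,\Theta_n)\le r$ with probability at least $1-\delta$.
On both events, \eqref{eq:near} and the triangle inequality give the two conclusions. \qed

\section{Least Squares (Proof of Theorem~\ref{thm:ols})}
Throughout, $C$ denotes a numerical constant that may change from line to line.

\begin{lemma}\label{lem:cover}
In the setting of Theorem~\ref{thm:ols}, for $n\ge8d$ and all $\theta,u\in\R^d$,
\[
\E_\theta\dist(\theta+u,\Theta_n)^2\le C\,\frac{(\sigma^2+\|u\|^2)^2}{\sigma^2}\cdot\frac{d^2}{n^2}.
\]
\end{lemma}
\begin{proof}
Let $s^2=\sigma^2+\|u\|^2$. The residuals $r_j=y_j-\ip{\theta+u}{x_j}=\varepsilon_j-\ip u{x_j}$ are i.i.d.\ $N(0,s^2)$.
The centered Gaussian vectors $x_j'=x_j+r_ju/s^2$ are independent of all residuals and have covariance $I-uu^\top/s^2\succeq(\sigma^2/s^2)I$.

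Let $S$ index the $k=4d$ smallest values of $|r_j|$. This set is affordable.
Write $X_S$ and $X_S'$ for the matrices with rows $x_j$ and $x_j'$, $j\in S$.
Let $\Pi$ be the orthogonal projection of $\R^k$ onto $r_S^\perp$. Then
\[
X_S^\top X_S\succeq X_S^\top\Pi X_S=(X_S')^\top\Pi X_S' .
\]
Given the residuals, the right side is a Wishart matrix with $4d-1$ degrees of freedom and scale $I-uu^\top/s^2$.
In particular $X_S$ has full column rank almost surely, and $\theta_S-\theta-u=X_S^\dagger r_S$.
If $G$ is a $d\times(4d-1)$ standard Gaussian matrix, it follows that
\[
\E\|\theta_S-\theta-u\|^2\le\frac{s^2}{\sigma^2}\;\E\|G^\dagger\|^2\;\E\|r_S\|^2 .
\]
For a $d\times(d+p)$ standard Gaussian matrix with $p\ge4$, \cite[Proposition~10.4]{hmt} states that
\[
\PP\Big(\|G^\dagger\|\ge\frac{e\sqrt{d+p}}{p+1}\,t\Big)\le t^{-(p+1)}\qquad\text{for }t\ge1 .
\]
With $p=3d-1$ this gives $\E\|G^\dagger\|^2\le C/d$ for $d\ge2$. For $d=1$, $\E\|G^\dagger\|^2=\E[1/\chi_3^2]=1$.

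Next, $\PP(|r_j|>2st)\le e^{-t}$ for all $t\ge0$.
So the $k$th smallest $|r_j|$ is stochastically dominated by $2s$ times the $k$th smallest of $n$ standard exponential variables.
The latter has the law of $\sum_{i=0}^{k-1}E_i/(n-i)$ with $E_i$ i.i.d.\ standard exponential. Its $L^2$ norm is at most $Ck/n$ because $n\ge2k$.
Hence $\E\|r_S\|^2\le Cs^2d^3/n^2$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ols}]
Apply Lemma~\ref{lem:cover} with $u=0$, and conditionally on $g$ with $u=g$. By \eqref{eq:near} and $\E\|g\|^4\le3V^2$,
\begin{equation}\label{eq:ols}
\Orc_n\le C\sigma^2\frac{d^2}{n^2},\qquad
\sup_\theta\E_\theta\|\hat\theta_n-v\|^2\le C\kappa\,\frac{(\sigma^2+V)^2}{\sigma^2}\cdot\frac{d^2}{n^2}.
\end{equation}
Since $|\sqrt{\Ex_n(\theta)}-\sqrt V|^2\le\E_\theta\|\hat\theta_n-v\|^2$, both $\Ex_n(\theta)$ and $\Reg_n(\theta)$ tend to $V$ uniformly in $\theta$.

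Now suppose $\frac12I\preceq H\preceq2I$. Then $\kappa\le4$, and $\sigma^2d/(2\nv)\le V\le2\sigma^2$ because $\nv\ge d$.
Put $\alpha=\sqrt{d\,\nv}/n$. Both quantities in \eqref{eq:ols} are at most $C\alpha^2V$, so
\begin{equation}\label{eq:ols2}
|\Reg_n(\theta)-V|\le C(\alpha+\alpha^2)V\qquad\text{for every }\theta .
\end{equation}
This proves the last assertion of the theorem.

It remains to prove the lower bound for all $\nv$.
If $\nv\le n(n/d)^{1/3}$, then $\alpha\le(d/n)^{1/3}$ and \eqref{eq:ols2} suffices.
Otherwise we use Lemma~\ref{lem:small}. Since $\|\Gamma\|\le2\sigma^2/\nv$,
\[
\beta_n=\frac{n\tr\Gamma^2}{\sigma^2}\le\frac{2nV}{\nv}\le2\Big(\frac dn\Big)^{1/3}V,
\qquad
\beta_n\Orc_n\le\frac{2nV}{\nv}\cdot C\alpha^2V\le C\,\frac dn\,V^2 .
\]
Therefore $\Reg_n\ge V-\beta_n-2\sqrt{\beta_n\Orc_n}\ge(1-C(d/n)^{1/3})V$ in this case too.
\end{proof}

\end{document}
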